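\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\T}{^{\mathtt{T}}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hp}{\widehat{\psi}}
\newcommand{\sj}{\sum_{j=1}^{n}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Norm weighted predictive regression:\\ a short proof of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
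Shephard (2020) proposed a regression estimator whose Gaussian limit asks only
that the predictors have a mean and the errors a variance. This paper derives
that limit from one inequality for unit vectors and one conditional variance.
No derivatives, compactness, uniform laws or rate for the estimated center are
used. The proof also shows that the original statement needs a correction. It
is right for the slopes, and for all coefficients if the mean of the predictors
is known, but centering at the sample mean moves the target of the intercept.
The same ideas cover unclipped standard errors and median regression.
\end{abstract}

\section{Introduction}

Let $(Z_1,Y_1),\ldots,(Z_n,Y_n)$ be i.i.d., where $Y_j$ is an outcome and $Z_j$
holds $p$ predictors with mean $\psi$. The predictive regression is
\begin{equation}
\E[Y_j|Z_j]=X_j\T\beta,\qquad X_j=(1,(Z_j-\psi)\T)\T,\qquad
\beta=(\beta_0,\gamma\T)\T. \label{model}
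\end{equation}
To cope with thick tails in $Z_j$, \cite{Shephard} estimates $\beta$ by
\[
\hb=\arg\min_b\sj\|\hX_j\|^{-1}(Y_j-\hX_j\T b)^2,\qquad
\hX_j=(1,(Z_j-\hp)\T)\T,
\]
taking $\hp$ to be the sample mean $\overline{Z}$. Here $\|\cdot\|$ is the
Euclidean norm, and for matrices the Frobenius norm. Put $G_j=X_j/\|X_j\|$ and
$\sigma_j^2=\Var(Y_j|Z_j)$. His main result, Theorem 5, asserts
that\footnote{The statement of that theorem omits the leading $1$ from $X_1$.
Its assumptions and its proof both include it, as I do.}
\begin{equation}
\begin{gathered}
\sqrt{n}(\hb-\beta)\dto N(0,\Sigma),\qquad \Sigma=H^{-1}\Omega H^{-1},\\
H=\E[G_1X_1\T],\qquad \Omega=\E[\sigma_1^2G_1G_1\T].
\end{gathered}
\label{claim}
\end{equation}

What makes this delicate is that $\overline{Z}$ sits inside every weight and,
with only one moment available, may converge arbitrarily slowly. A Taylor
expansion in $\psi$ brings in $\sqrt{n}(\overline{Z}-\psi)$, which need not be
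bounded in probability. I do not expand. Moving the center by a distance
$\delta$ moves every unit vector $G_j$ by at most $2\delta$, and given the
predictors these movements are constants which multiply independent, zero mean
errors. Their total effect on the normalized score is then $O_p(\delta)$, not
$O_p(\sqrt{n}\delta)$.

This yields the limit $N(0,\Sigma)$, under Shephard's assumptions, for
$\sqrt{n}(\hb-\beta^*)$, where
\begin{equation}
\beta^*=\beta+e\,\gamma\T(\hp-\psi),\qquad e=(1,0,\ldots,0)\T. \label{star}
\end{equation}
The vector $\beta^*$ describes the true regression function in the coordinates
the estimator uses. Its slopes are those of $\beta$. The change in the intercept
cannot be avoided: when $\hp=\overline{Z}$, the literal statement (\ref{claim})
is false unless $\gamma=0$. I will determine the behavior of
$\sqrt{n}(\hb-\beta)$ as well.

Section \ref{sect:lit} relates the argument to earlier work and Section
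\ref{sect:setup} lists the assumptions. Section \ref{sect:prop} has the main
theorem, together with its whole proof. Section \ref{sect:median} turns to
medians and Section \ref{sect:conc} concludes. The Appendix holds the proofs of
two supplementary results, on which the main theorem does not depend.

\section{Why the proof is short, and the literature}\label{sect:lit}

I make four points, two about other proofs and two about borrowed ideas.

\subsection{Other routes to the limit}

First, the only earlier proof I know is that of \cite{Shephard}. It stacks the
moment conditions for $\psi$ and $\beta$ and appeals to two step method of
moments theory, as in \cite{NM}. That theory runs through consistency on a
compact parameter space, a uniform law for the Jacobian, a mean value expansion
and a joint central limit theorem for the two steps. The last of these uses
$\Var(Z_1)$, which the theorem does not assume to be finite. One could instead
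seek stochastic equicontinuity of the score in $\psi$, with the empirical
process tools surveyed by \cite{Andrews}. The proof below replaces all of this
with the triangle and Chebyshev inequalities. Beyond those it needs only the
i.i.d.\ law of large numbers, the i.i.d.\ central limit theorem and Slutsky's
lemma.

Second, $\hb$ belongs with the bounded influence estimators of \cite{KW} and the
sign instrument estimator of \cite{SoShin}. \cite{IKS} study sign instruments
for time series. They note that demeaning interferes with their martingale
arguments, and remove the intercept by differencing. In the i.i.d.\ setting of
Shephard's theorem one can condition on all the predictors at once. I make no
claim about dependent data.

\subsection{Where the ingredients come from}

Third, the tools are old. Inequality (\ref{key}) below is the bound on angular
distance of \cite{MS}. Controlling estimated weights through second moments
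given the regressors is a familiar device in weighted least squares, e.g.\
\cite{Robinson}. The shift in the intercept is also seen in least squares,
where centering makes the fitted intercept $\overline{Y}$. My contribution is to
notice that these facts suffice here.

Fourth, Section \ref{sect:median} follows the convexity method of
\cite{Pollard} and \cite{HP}, adding a bound for the estimated weights. Weighted
least absolute deviations for infinite variance autoregressions were studied by
\cite{Ling}.

\section{Assumptions and estimation of $\beta$}\label{sect:setup}

Write $U_j=Y_j-X_j\T\beta$ and $\mathbf{Z}=(Z_1,\ldots,Z_n)$. The pairs
$(Z_j,Y_j)$ are i.i.d.\ throughout.

\begin{assumption}[Mean regression]\mbox{}
\begin{enumerate}
\item[A1.] $\E|Y_1|<\infty$ and $\E\|Z_1\|<\infty$.
\item[A2.] The regression (\ref{model}) holds.
\item[A3.] $H$ is positive definite.
\item[A4.] $\E[\sigma_1^2]<\infty$.
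\end{enumerate}
\end{assumption}

These are the conditions of Shephard's Theorem 5, less its compact parameter
space. As $\|G_1\|=1$, A1 makes $H$ finite and A4 makes $\Omega$ finite. It
costs nothing to allow a general center.

\begin{definition}\label{def}
Let $\hp$ be any function of $\mathbf{Z}$ with $\delta=\|\hp-\psi\|\pto0$, for
example $\overline{Z}$ or $\psi$ itself. Set
\[
\hG_j=\frac{\hX_j}{\|\hX_j\|},\qquad S=\frac1n\sj\hG_j\hX_j\T,\qquad
\hb=S^{-1}\frac1n\sj\hG_jY_j,
\]
with $\hb=0$, say, if $S$ is singular.
\end{definition}

\section{Properties of $\hb$}\label{sect:prop}

\subsection{Conditioning on the predictors}

By (\ref{star}), $\hX_j\T\beta^*=X_j\T\beta$, so $Y_j=\hX_j\T\beta^*+U_j$.
Whenever $S$ is invertible, therefore,
\begin{equation}
\sqrt{n}(\hb-\beta^*)=S^{-1}\frac{1}{\sqrt n}\sj\hG_jU_j. \label{exact}
\end{equation}
Given $\mathbf{Z}$, the quantities $S$, $\hG_j$ and $\beta^*$ are fixed, while
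the $U_j$ are independent with mean $0$ and variance $\sigma_j^2$. In particular
$\E[\hb|\mathbf{Z}]=\beta^*$ when $S$ is invertible.

\subsection{The unconditional limit}

\begin{theorem}\label{thm:main}
Under A1--A4, as $n\to\infty$, $S\pto H$ and
\[
\sqrt{n}(\hb-\beta^*)=H^{-1}\frac{1}{\sqrt n}\sj G_jU_j+o_p(1)\dto N(0,\Sigma).
\]
\end{theorem}

\noindent\textbf{Proof.} For every $j$ we have $\|\hX_j-X_j\|=\delta$,
$\|X_j\|\geq1$ and
\[
\|X_j\|(\hG_j-G_j)=(\|X_j\|-\|\hX_j\|)\hG_j+(\hX_j-X_j).
\]
The triangle inequality gives
\begin{equation}
\|\hG_j-G_j\|\leq 2\delta/\|X_j\|\leq2\delta. \label{key}
\end{equation}

By the first bound in (\ref{key}),
\[
\|\hG_j\hX_j\T-G_jX_j\T\|=\|\hG_j(\hX_j-X_j)\T+(\hG_j-G_j)X_j\T\|\leq3\delta.
\]
So $S$ is within $3\delta$ of the i.i.d.\ average $n^{-1}\sj G_jX_j\T$. Hence
$S\pto H$, and $S$ is invertible with probability tending to one.

Next let $\Delta=n^{-1/2}\sj(\hG_j-G_j)U_j$. Given $\mathbf{Z}$ its terms are
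independent with mean zero, so by the second bound in (\ref{key}) and the law of
large numbers,
\begin{equation}
\E[\|\Delta\|^2|\mathbf{Z}]=\frac1n\sj\|\hG_j-G_j\|^2\sigma_j^2
\leq4\delta^2\,\frac1n\sj\sigma_j^2\pto0. \label{var}
\end{equation}
Chebyshev's inequality and bounded convergence give, for each $\eps>0$,
\[
\Pr(\|\Delta\|>\eps)\leq
\E\left[\min\left\{1,\eps^{-2}\E[\|\Delta\|^2|\mathbf{Z}]\right\}\right]\to0.
\]
Thus (\ref{exact}) equals $S^{-1}\{n^{-1/2}\sj G_jU_j+o_p(1)\}$. The $G_jU_j$
are i.i.d.\ with mean zero and variance $\Omega$, so the central limit theorem
and Slutsky's lemma finish the proof. QED.

\subsection{Centering at $\beta$}

If $\hp=\psi$ then $\beta^*=\beta$, and Theorem \ref{thm:main} is exactly
(\ref{claim}). For any allowed $\hp$ it shows that $\hb\pto\beta$ and that the
slopes $\widehat{\gamma}$ have the limit stated in (\ref{claim}). Only the
intercept is affected.

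\begin{example}
Let $p=1$, $Y_j=Z_j\sim N(0,1)$ and $\hp=\overline{Z}$. Then A1--A4 hold with
$\beta=(0,1)\T$ and $\Sigma=0$. The fit is perfect, so
$\hb=(\overline{Z},1)\T$ for $n\geq2$. Hence
$\sqrt{n}(\hb_0-\beta_0)\sim N(0,1)$, contrary to (\ref{claim}).
\end{example}

The absence of noise is not the cause, as the general case shows.

\begin{theorem}\label{thm:center}
Assume A1--A4 and $\hp=\overline{Z}$, and let
$v=\Var(\gamma\T Z_1)\in[0,\infty]$. If $v<\infty$ then
\[
\sqrt{n}(\hb-\beta)\dto N(0,\Sigma+v\,ee\T).
\]
If $v=\infty$ then $\sqrt{n}(\hb_0-\beta_0)$ has no limit distribution. So
(\ref{claim}) holds for the whole vector if and only if $\gamma=0$.
\end{theorem}

\noindent\textbf{Proof.} Theorem \ref{thm:main} and (\ref{star}) give
\[
\sqrt{n}(\hb-\beta)=\frac{1}{\sqrt n}\sj
\left\{H^{-1}G_jU_j+e\,\gamma\T(Z_j-\psi)\right\}+o_p(1).
\]
If $v<\infty$, the two terms in braces are uncorrelated, as $\E[U_j|Z_j]=0$, and
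the central limit theorem applies. If $v=\infty$, the first coordinate of the
summand has infinite variance. But for i.i.d.\ real $\xi_j$, convergence in
distribution of $n^{-1/2}\sj\xi_j$ forces $\E[\xi_1^2]<\infty$
\citep[Section 10.1]{LT}. Lastly, $v=0$ implies
$(0,\gamma\T)H(0,\gamma\T)\T=0$, so $\gamma=0$ by A3. QED.

\begin{remark}
The extra term is present in Shephard's calculation, as the off-diagonal block
$V_0=\E[G_1]\gamma\T$ of his Jacobian, but is not carried into his limit. Since
$He=\E[G_1]$, we have $H^{-1}V_0=e\gamma\T$.
\end{remark}

\begin{remark}
The uncentered intercept $\alpha=\beta_0-\psi\T\gamma$ needs no further moments.
With $\widehat{\alpha}=\hb_0-\hp\T\widehat{\gamma}$, we have
$\widehat{\alpha}-\alpha=(1,-\hp\T)(\hb-\beta^*)$. So under A1--A4,
$\sqrt{n}(\widehat{\alpha}-\alpha)$ is asymptotically normal with mean zero and
variance $(1,-\psi\T)\Sigma(1,-\psi\T)\T$.
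\end{remark}

\subsection{Standard errors}

When estimating $\Omega$, Shephard discards residuals attached to very large
predictors, in order to cover infinite $\Var(Z_1)$. Consistency does not require
this.

\begin{theorem}\label{thm:se}
Let $\hU_j=Y_j-\hX_j\T\hb$ and
$\widehat{\Omega}=n^{-1}\sj\hU_j^2\hG_j\hG_j\T$. Under A1--A4,
$S^{-1}\widehat{\Omega}S^{-1}\pto\Sigma$.
\end{theorem}

\noindent\textbf{Proof.} See Section \ref{app:se}.

\medskip
This result comes with no rate. Shephard reports that clipping matters in his
simulations, and it may well be useful in finite samples.

\section{The median version}\label{sect:median}

Now drop A1--A4 and let $X_j\T\beta$ be the conditional median of $Y_j$. Keep
$U_j$, $\hp$ and $\beta^*$ as before, and let $\widetilde{\beta}$ be any
measurable minimizer of
\[
\sj\|\hX_j\|^{-1}|Y_j-\hX_j\T b|.
\]
Each summand is convex and $1$-Lipschitz in $b$, by the triangle and
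Cauchy--Schwarz inequalities.

\begin{assumption}[Median regression]\mbox{}
\begin{enumerate}
\item[M1.] $\E\|Z_1\|<\infty$, and given $Z_1$ the error $U_1$ has median zero
and a density $f(\cdot|Z_1)$.
\item[M2.] $D=2\E[G_1X_1\T f(0|Z_1)]$ is finite and positive definite.
\item[M3.] $Q(t)=\E[\|X_1\|^{-1}(|U_1-X_1\T t|-|U_1|)]
=\frac12t\T Dt+o(\|t\|^2)$ as $t\to0$.
\end{enumerate}
\end{assumption}

M1 and M2 are the listed conditions of Shephard's Theorem 6. M3 is not on his
list, but his proof takes the Hessian of $Q$ to be continuous at $0$ with value
$D$, which implies it. Some such condition is indispensable, since altering $f$
at the single point $0$ changes $D$ and leaves the law of the data alone. M3
holds, for instance, if $f$ is bounded and each $f(\cdot|z)$ is continuous at
$0$, by dominated convergence in
\[
Q(t)=2\E\left[\|X_1\|^{-1}(X_1\T t)^2\int_0^1(1-s)f(sX_1\T t|Z_1)\,
\mathrm{d}s\right].
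\]

\begin{theorem}\label{thm:med}
Under M1--M3, writing $M=\E[G_1G_1\T]$,
\[
\sqrt{n}(\widetilde{\beta}-\beta^*)
=D^{-1}\frac{1}{\sqrt n}\sj G_j\,\mathrm{sign}(U_j)+o_p(1)
\dto N(0,D^{-1}MD^{-1}).
\]
In particular $\widetilde{\beta}\pto\beta$.
\end{theorem}

\noindent\textbf{Proof.} See Section \ref{app:med}.

\medskip
The intercept needs the same correction as before. Theorem \ref{thm:center} and
its proof carry over, with $D$, $\mathrm{sign}(U_j)$ and $D^{-1}MD^{-1}$ in
place of $H$, $U_j$ and $\Sigma$.

\section{Conclusions}\label{sect:conc}

Estimating the center does two things to the norm weighted estimator. It
perturbs the weights, and (\ref{key}) and (\ref{var}) show that this is harmless
however slowly the center converges. It also moves the point at which the
intercept is read, and (\ref{star}) accounts for this exactly. Once the two are
separated, what remains is a sum of i.i.d.\ terms with finite variance.

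\section{Appendix}

\subsection{Proof of Theorem \ref{thm:se}}\label{app:se}

We have $\hU_j=U_j-\hX_j\T(\hb-\beta^*)$ and
$\|\hX_j\|\leq(1+\delta)\|X_j\|$. With (\ref{key}), this gives
\[
\frac1n\sj\|\hG_j\hU_j-G_jU_j\|^2\leq\frac{8\delta^2}{n}\sj U_j^2
+2(1+\delta)^2\,n\|\hb-\beta^*\|^2\cdot\frac{\max_j\|X_j\|}{n}
\cdot\frac1n\sj\|X_j\|.
\]
As $\E\|X_1\|<\infty$, for each $\eps>0$,
\[
\Pr(\max_j\|X_j\|>\eps n)\leq n\Pr(\|X_1\|>\eps n)\to0.
\]
Also $n\|\hb-\beta^*\|^2=O_p(1)$ by Theorem \ref{thm:main}, so the first display
is $o_p(1)$. Since $n^{-1}\sj\|G_jU_j\|^2=O_p(1)$, Cauchy--Schwarz yields
\[
\widehat{\Omega}=\frac1n\sj U_j^2G_jG_j\T+o_p(1)\pto\Omega.
\]
Combine this with $S\pto H$. QED.

\subsection{Proof of Theorem \ref{thm:med}}\label{app:med}

The following is the Basic Corollary of \cite{HP}. The proof given here takes
the idea of a grid from \cite{Pollard}, but does not pass through uniform
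convergence.

\begin{lemma}\label{lem}
Let $t_n$ minimize a random convex function $L_n$ on $\mathbb{R}^{p+1}$. Suppose
$L_n(t)=\frac12t\T Dt-t\T W_n+o_p(1)$ for each fixed $t$, with $D$ positive
definite and $W_n=O_p(1)$. Then $t_n=D^{-1}W_n+o_p(1)$.
\end{lemma}

\noindent\textbf{Proof.} Changing variable to $D^{1/2}t$, we may take $D=I$.
Then $F_n(t)=2L_n(t)+\|W_n\|^2$ equals $\|t-W_n\|^2+o_p(1)$. Fix $\eps,K>0$ and
tile the space with a grid of cubes of diameter $\eps$. With probability at
least $\Pr(\|W_n\|\leq K)-o(1)$, both $\|W_n\|\leq K$ and
\[
\left|F_n(t)-\|t-W_n\|^2\right|\leq\eps^2
\]
at each of the finitely many vertices $t$ with $\|t\|\leq K+6\eps$. Work on this
event.

The convex set $C=\{F_n\leq10\eps^2\}$ contains every vertex within $3\eps$ of
$W_n$, and hence the closed ball of radius $2\eps$ about $W_n$. Being nonempty,
it contains $t_n$. If $\|t_n-W_n\|\geq10\eps$, then $C$ has a point $u$ with
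$\|u-W_n\|=10\eps$. Taking midpoints, $C$ contains the closed ball of radius
$\eps$ about $(u+W_n)/2$. This ball holds a vertex $t$, and
$4\eps\leq\|t-W_n\|\leq6\eps$. So $F_n(t)\geq15\eps^2$, contradicting $t\in C$.
Thus $\|t_n-W_n\|<10\eps$ on the event. Let $n\to\infty$ and then $K\to\infty$.
QED.

\medskip
For the theorem, let $B=I-e\,(0,(\hp-\psi)\T)$. This matrix is invertible,
$B\pto I$ and $\hX_j\T=X_j\T B$. So
$t_n=\sqrt{n}B(\widetilde{\beta}-\beta^*)$ minimizes the convex function
\[
L_n(t)=\sj\frac{|U_j-X_j\T t/\sqrt n|-|U_j|}{\|\hX_j\|}
=\sj r_jR_j-t\T\frac{1}{\sqrt n}\sj r_jG_js_j,
\]
where $s_j=\mathrm{sign}(U_j)$, $r_j=\|X_j\|/\|\hX_j\|$ and
\[
R_j=\|X_j\|^{-1}\left\{|U_j-X_j\T t/\sqrt n|-|U_j|+s_jX_j\T t/\sqrt n\right\}.
\]
Here $|r_j-1|\leq\delta$, because $\|\hX_j\|\geq1$, while M1 gives
$\E[s_j|Z_j]=0$ and $s_j^2=1$ almost surely.

Put $W_n=n^{-1/2}\sj G_js_j$, so that $W_n\dto N(0,M)$. Given $\mathbf{Z}$, the
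mean squared norm of $n^{-1/2}\sj(r_j-1)G_js_j$ is at most $\delta^2$. Arguing
as after (\ref{var}), $n^{-1/2}\sj r_jG_js_j=W_n+o_p(1)$.

Now fix $t$. The $R_j$ are i.i.d., with $0\leq R_j\leq2\|t\|/\sqrt n$ and
$\E[R_j]=Q(t/\sqrt n)$. By M3,
\[
\E\left[\sj R_j\right]\to\frac12t\T Dt,\qquad
\Var\left(\sj R_j\right)\leq\frac{2\|t\|}{\sqrt n}\,\E\left[\sj R_j\right]\to0.
\]
As the $R_j$ are nonnegative, $|\sj(r_j-1)R_j|\leq\delta\sj R_j\pto0$. Hence
$L_n(t)=\frac12t\T Dt-t\T W_n+o_p(1)$. Lemma \ref{lem} and $B\pto I$ give the
result. QED.

\end{document}
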